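\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathscr{G}}

\title{\Large\bf A short proof of the verification theorem for optimal investment in a generalized Erlang renewal risk model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{120mm}
{\bf Abstract}\;\;
Tian, Tian, Li and Li gave the value function and the optimal investment of an insurer with exponential utility, generalized Erlang interclaim times with observable phases, and an independent constant elasticity of variance (CEV) stock. We give a short proof of their verification theorem, correcting a sign misprint in the strategy. One argument covers zero and positive interest rates. It rests on a pathwise factorization of the terminal utility, It\^o's isometry and the inequality $e^{-y}\ge 1-y$. We keep their standing assumptions: nonnegative elasticity, a positive risk premium, square-integrable strategies and one exponential moment of the claim size. Their further restrictions on the parameters and the horizon are not needed, and the optimal strategy is shown to be unique.

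\vspace{3mm}
{\bf Keywords:} Exponential utility; Renewal process; CEV model; Verification theorem; Martingale method
\end{minipage}
\end{center}

\section{Introduction}

Browne \cite{Browne} found the best investment for an insurer with exponential utility and a diffusion surplus. Yang and Zhang \cite{YZ} treated a jump-diffusion surplus, and Wang \cite{Wang} allowed a general pure jump claim process. In these works the stocks are geometric Brownian motions. For a CEV stock, explicit solutions of the Hamilton--Jacobi--Bellman (HJB) equation were obtained in \cite{Gao} for a pension plan and in \cite{Gu10,Gu12} for an insurer. For renewal claims, Bai, Ma and Xing \cite{BMX} studied dividends and investment through viscosity solutions.

The closest work is that of Tian, Tian, Li and Li \cite{TTLL}, who combine a CEV stock with generalized Erlang interclaim times. Their main result is a verification theorem that identifies the value function and the optimal strategy. It is stated as Theorem 3.3 for zero interest and as Theorem 4.3 for positive interest. Each version assumes either an inequality between the parameters or a bound on the horizon.

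Theirs is the only earlier proof that we know. It reduces the coupled HJB equations to ordinary differential equations. Positivity of the solution comes from a Markov chain with killing in one case and from a contraction argument in the other. The verification then uses It\^o's formula with jumps, localization, and a uniform integrability estimate based on two results of Zeng and Taksar \cite{ZT}. That estimate is the source of the additional hypotheses.

We work with the terminal utility directly. For every strategy it is a fixed negative constant times $KZe^{-D_T}$. Here $K$ depends only on the claims, $Z$ is a stochastic exponential, and $D_T$ is the gain from deviating from the candidate strategy. The theorem thus reduces to the inequality $\E[KZe^{-D_T}]\ge\E K$. On a short time interval this follows from $e^{-y}\ge1-y$ and It\^o's isometry. Since $Ze^{-D_T}$ is a product over such intervals, it then holds for every horizon.

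The ingredients have a history. Making marginal utility proportional to a martingale density and applying the tangent inequality is the martingale method of \cite{KLS,CH}, which Wang, Xia and Zhang \cite{WXZ} applied to insurers. Cutting time into short intervals and using Jensen's inequality is a classical way to show that a stochastic exponential is a martingale; see \cite[Section 6.2]{LS} and \cite[Corollary 3.5.14]{KS}. Larsen and Yu \cite[Lemma 4.5]{LY} bound moments of the density on a short interval under a similar exponential moment condition. Here we apply the subdivision to the optimality inequality itself. As a result we need no martingale condition on the competing strategies, such as the one in \cite[Section 2.2]{HSS}.

This paper makes two contributions, both under the standing assumptions of \cite{TTLL}. (1) It proves both verification theorems at once, with no HJB equation, fixed point argument, change of measure or Riccati equation. (2) It removes their additional hypotheses and proves uniqueness of the optimizer. One exponent in the strategy printed in \cite[(4.20)]{TTLL} has the wrong sign. We prove the corrected formula, which is the one that the feedback rule of that paper gives.

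Section \ref{model} fixes the model. Section \ref{main} derives the factorization and states the theorem. Sections \ref{zero} and \ref{positive} recover the two cases of \cite{TTLL}, and Section \ref{concl} concludes. The Appendix contains the two remaining proofs.

\section{Modelling}\label{model}

Fix constants $T,m,c,\sigma>0$, $\beta\ge0$ and $\mu>r\ge0$. The phase $J$ is a Markov chain on $\{1,\dots,n\}$. It remains in phase $i$ until an exponential clock of rate $\lambda_i>0$ rings, and then moves to phase $i+1$, where $n+1$ means $1$. Each ring in phase $n$ produces a claim. Let $\tau_k$ be the claim times and $N$ their counting process. The claim sizes $Y_k$ are independent copies of a positive random variable $Y$, and are independent of the clocks. As in \cite{TTLL}, we assume
\begin{equation}\label{moment}
\E\exp\{me^{rT}Y\}<\infty .
\end{equation}

Let $W$ be a Brownian motion independent of the clocks and the claim sizes. The filtration $(\mathscr F_u)$ is the usual augmentation of the one generated by $W$, $J$ and the aggregate claims. It may also be any larger filtration in which this triple is Markov with the same transition law. If the amount $a_u$ is held in the stock, the price and the surplus satisfy
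\begin{align}
dS_u&=S_u(\mu\,du+\sigma S_u^\beta\,dW_u),\notag\\
dX^a_u&=\big(rX^a_u+(\mu-r)a_u+c\big)du+\sigma S_u^\beta a_u\,dW_u-d\sum_{k=1}^{N_u}Y_k.\label{wealth}
\end{align}
Put $R_u=S_u^{-2\beta}$ and $\kappa=\beta(2\beta+1)\sigma^2$. By It\^o's formula,
\begin{equation}\label{R}
dR_u=(\kappa-2\beta\mu R_u)\,du-2\beta\sigma\sqrt{R_u}\,dW_u .
\end{equation}
The price stays in $(0,\infty)$. This is clear for $\beta=0$, and for $\beta>0$ the square-root diffusion \eqref{R} satisfies Feller's condition $2\kappa\ge(2\beta\sigma)^2$.

We start the system at time $t\in[0,T]$ from $(X_t,S_t,J_t)=(x,s,i)$, with $s>0$, and write $\E$ for the corresponding expectation. The admissible class $\mathscr U_{ad}$ consists of the progressively measurable processes $a$ with
\[
\E\int_t^Ta_u^2S_u^{2\beta}\,du<\infty .
\]
The linear equation \eqref{wealth} then has a unique strong solution, so this is the class used in \cite{TTLL}. With $U(x)=-\frac1me^{-mx}$, the value function is
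\[
V(t,x,s,i)=\sup_{a\in\mathscr U_{ad}}\E\,U(X_T^a).
\]
An expected utility may equal $-\infty$.

\section{When the interest rate is nonnegative}\label{main}

Define
\begin{gather*}
h(u)=me^{r(T-u)},\qquad
A(u)=\frac{(\mu-r)^2}{2\sigma^2}\int_0^{T-u}e^{-2\beta rw}\,dw,\\
g(u)=ch(u)+\kappa A(u),\qquad
\theta_u=\frac{\mu-r}{\sigma}\sqrt{R_u}.
\end{gather*}
Thus $h'=-rh$ and $A'=2\beta rA-(\mu-r)^2/(2\sigma^2)$. We rescale a strategy by setting $\pi_u=\sigma h(u)S_u^\beta a_u$, so that admissibility means $\E\int_t^T\pi_u^2\,du<\infty$. The candidate strategy is
\begin{equation}\label{astar}
a^*_u=\frac{\mu-r+2\beta\sigma^2A(u)}{\sigma^2h(u)S_u^{2\beta}},
\qquad\text{that is,}\qquad
\pi_u^*=\theta_u+2\beta\sigma A(u)\sqrt{R_u}.
\end{equation}

For any admissible $a$, the product rule applied to \eqref{wealth} and \eqref{R} gives
\begin{align*}
d(hX^a)&=ch\,du+\pi\,(dW+\theta\,du)-h\,d\sum_{k=1}^{N_u}Y_k,\\
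d(AR)&=\big(\kappa A-\tfrac12\theta^2\big)du+(\theta-\pi^*)(dW+\theta\,du).
\end{align*}
Add the two lines and integrate over $[t,T]$. Since $h(T)=m$ and $A(T)=0$, we obtain the factorization
\begin{equation}\label{factor}
U(X_T^a)=-\frac1m\exp\Big\{-h(t)x-A(t)s^{-2\beta}-\int_t^Tg\,du\Big\}\,KZe^{-D_T},
\end{equation}
where, with $\delta=\pi-\pi^*$,
\begin{gather*}
K=\exp\Big\{\sum_{t<\tau_k\le T}h(\tau_k)Y_k\Big\},\qquad
Z=\exp\Big\{-\int_t^T\theta\,dW-\frac12\int_t^T\theta^2du\Big\},\\
D_w=\int_t^w\delta\,(dW+\theta\,du).
\end{gather*}
Only $D$ depends on the strategy. We first compute the mean of $K$. Put $z_i=1$ for $i<n$ and $z_n(u)=\E e^{h(u)Y}$.

\begin{lem}\label{claims}
The system
\begin{equation}\label{ode}
\psi_i'=(g+\lambda_i)\psi_i-\lambda_iz_i\psi_{i+1},\qquad\psi_i(T)=1,\qquad i=1,\dots,n,
\end{equation}
has a unique $C^1$ solution on $[0,T]$. It is strictly positive and is given by
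\[
\psi_i(t)=\exp\Big\{-\int_t^Tg\,du\Big\}\,\varphi_i(t),\qquad\varphi_i(t):=\E[K\mid J_t=i].
\]
\end{lem}

\begin{proof}
By \eqref{moment} and dominated convergence, $z_n$ is continuous, with $1\le z_n\le z_n(0)<\infty$. So \eqref{ode} is linear with continuous coefficients and has at most one solution. The number of claims in $(t,T]$ is stochastically dominated by a Poisson variable of mean $\bar\lambda T$, where $\bar\lambda=\max_i\lambda_i$. Averaging over the claim sizes first, we get $1\le\varphi_i\le\exp\{\bar\lambda T(z_n(0)-1)\}$. Conditioning on the first ring after $t$ gives
\[
\varphi_i(t)=e^{-\lambda_i(T-t)}+\int_t^T\lambda_ie^{-\lambda_i(u-t)}z_i(u)\varphi_{i+1}(u)\,du .
\]
Hence the bounded functions $\varphi_i$ are continuous, and therefore $C^1$. They satisfy $\varphi_i'=\lambda_i(\varphi_i-z_i\varphi_{i+1})$ and $\varphi_i(T)=1$, which is equivalent to \eqref{ode}.
\end{proof}

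The next lemma is the only estimate on the stock that we need.

\begin{lem}\label{expmoment}
There is $\varepsilon>0$ such that $M:=\sup_{t\le u\le T}\E e^{\varepsilon\theta_u^2}<\infty$. In particular, $a^*$ is admissible.
\end{lem}

\begin{proof}
Choose $\rho>0$ with $\rho\beta\sigma^2\le\mu$. By \eqref{R}, the drift of $e^{\rho R}$ is
\[
\big[\rho\kappa+2\beta\rho(\rho\beta\sigma^2-\mu)R\big]e^{\rho R}\le\rho\kappa\,e^{\rho R}.
\]
So $e^{\rho R_u-\rho\kappa(u-t)}$ is a positive local supermartingale, and $\E e^{\rho R_u}\le e^{\rho(s^{-2\beta}+\kappa T)}$. Both claims follow, because $\theta^2$ and $(\pi^*)^2$ are bounded by constant multiples of $R$.
\end{proof}

It follows that $\E\int_t^T\delta^2du<\infty$ for every admissible strategy. This is enough for the key inequality.

\begin{lem}\label{key}
For every $a\in\mathscr U_{ad}$ we have $\E[KZe^{-D_T}]\ge\E K$. Equality holds if and only if $\delta=0$ almost everywhere for $du\otimes d\mathbb P$.
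\end{lem}

We prove this in Appendix \ref{appA}, and deduce the main result in Appendix \ref{appB}.

\begin{thm}[verification theorem]\label{verif}
In the model of Section \ref{model}, with $\mu>r\ge0$, $\beta\ge0$ and any $T>0$ for which \eqref{moment} holds, the value function is
\begin{equation}\label{value}
V(t,x,s,i)=-\frac1m\exp\big\{-h(t)x-A(t)s^{-2\beta}\big\}\,\psi_i(t),
\end{equation}
where $\psi$ is the solution of \eqref{ode}. It is strictly increasing and strictly concave in $x$. The strategy $a^*$ in \eqref{astar} is optimal, and it is the only optimal strategy in $\mathscr U_{ad}$ up to $du\otimes d\mathbb P$-null sets.
\end{thm}

\begin{rem}
In \cite[Appendix B]{TTLL}, the upper bound for an arbitrary strategy is passed from stopping times to $T$ by Fatou's lemma. The candidate value function is negative and unbounded below, so Fatou's lemma alone gives the opposite inequality to the one required. Lemma \ref{key} supplies this upper bound for the whole class $\mathscr U_{ad}$.
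\end{rem}

\section{When the interest rate is 0}\label{zero}

For $r=0$ we have $h=m$ and $A(t)=\mu^2(T-t)/(2\sigma^2)$. Theorem \ref{verif} becomes
\begin{gather*}
V(t,x,s,i)=-\frac1m\exp\Big\{-mx-\frac{\mu^2(T-t)}{2\sigma^2}s^{-2\beta}\Big\}\psi_i(t),\\
a_t^*=\frac{\mu+\mu^2\beta(T-t)}{m\sigma^2S_t^{2\beta}}.
\end{gather*}
Here $z_n=\E e^{mY}$ is constant. Let $\hat Q$ be the matrix with $(\hat Qy)_i=\lambda_i(y_i-z_iy_{i+1})$, and let $\mathbf 1$ be the vector of ones. Then
\[
\psi(t)=\exp\Big\{-cm(T-t)-\frac{\beta(2\beta+1)\mu^2}{4}(T-t)^2\Big\}\,e^{\hat Q(t-T)}\mathbf 1 .
\]
This is Theorem 3.3 of \cite{TTLL}, without its conditions 1 and 2. Our system \eqref{ode} is their (3.5). In their integrating factor $L$ for that system, $2(\beta+1)$ should read $2\beta+1$.

\section{When the interest rate is not 0}\label{positive}

For $r>0$, Theorem \ref{verif} becomes
\begin{gather}
V(t,x,s,i)=-\frac1m\exp\Big\{-mxe^{r(T-t)}-\frac{(\mu-r)^2}{4\sigma^2\beta r}\big[1-e^{2\beta r(t-T)}\big]s^{-2\beta}\Big\}\psi_i(t),\notag\\
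a_t^*=\frac{(\mu-r)+\frac{(\mu-r)^2}{2r}\big[1-e^{2\beta r(t-T)}\big]}{m\sigma^2e^{r(T-t)}S_t^{2\beta}}.\label{apos}
\end{gather}
For $\beta=0$ the first formula is understood as its limit. The system \eqref{ode} is (4.6)--(4.7) of \cite{TTLL}, so Lemma \ref{claims} also gives their Theorem 4.2 on existence, uniqueness and positivity.

These formulas are Theorem 4.3 of \cite{TTLL}, without its conditions 1 and 2 and with one correction. Formula (4.20) there has $e^{2\beta r(T-t)}$ where \eqref{apos} has $e^{2\beta r(t-T)}$. Substituting their value function (4.4) into their feedback rule (4.3) gives \eqref{apos}. The correction is necessary: by uniqueness, the strategy as printed is not optimal when $\beta>0$ and $t<T$.

\section{Conclusion}\label{concl}

The factorization \eqref{factor} separates the claims from the investment. The Erlang structure enters only through the mean of the positive variable $K$, which explains both the concavity of the value function and the absence of the phase from the optimal strategy. Optimality requires second moments of the stochastic exponential only over short intervals. For this reason the horizon is restricted by nothing beyond the claim size condition \eqref{moment}.

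\appendix
\section{Proof of Lemma \ref{key}}\label{appA}

Let $(\G_u)$ be the usual augmentation of the filtration obtained by adding all claim times and sizes to $(\mathscr F_u)$. Then $K$ is $\G_t$-measurable. Given $\mathscr F_u$, the increments of $W$ after $u$ are independent of the claims. So $W$ is still a Brownian motion in $(\G_u)$, and our stochastic integrals are unchanged.

\medskip\noindent
{\it One short interval.} Take $\varepsilon$ and $M$ from Lemma \ref{expmoment}, and let $[p,q]\subset[t,T]$ with $0<q-p\le\varepsilon/6$. By Jensen's inequality,
\[
\E\exp\Big\{6\int_p^q\theta^2du\Big\}\le\frac1{q-p}\int_p^q\E e^{6(q-p)\theta_u^2}\,du\le M .
\]
For $w\in[p,q]$ put
\[
\zeta_w=\exp\Big\{-\int_p^w\theta\,dW-\frac12\int_p^w\theta^2du\Big\}=1-\int_p^w\zeta\theta\,dW,
\]
and let $\eta$ be the same exponential with $4\theta$ in place of $\theta$. Then $\eta$ is a positive supermartingale starting at $1$, and $\zeta_w^2=\eta_w^{1/2}\exp\{3\int_p^w\theta^2du\}$. The Cauchy--Schwarz inequality gives $\E\zeta_\tau^2\le\sqrt M$ for every stopping time $\tau$ with values in $[p,q]$. Hence $\zeta$ is a square-integrable martingale, and $\E\int_p^q\zeta^2\theta^2du<\infty$.

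Since also $\E\int_p^q\delta^2du<\infty$, It\^o's isometry and the martingale property of $\zeta$ give
\[
\E\Big[\zeta_q\int_p^q\delta\,dW\,\Big|\,\G_p\Big]
=-\E\Big[\int_p^q\zeta_u\theta_u\delta_u\,du\,\Big|\,\G_p\Big]
=-\E\Big[\zeta_q\int_p^q\theta\delta\,du\,\Big|\,\G_p\Big].
\]
Fubini's theorem applies in the second step because $\E[\zeta_q\int_p^q|\theta\delta|\,du]=\E\int_p^q|\zeta\theta|\,|\delta|\,du$, which is finite by the Cauchy--Schwarz inequality. Thus $\Delta=D_q-D_p$ satisfies $\E[\zeta_q\Delta\mid\G_p]=0$, and
\begin{equation}\label{step}
\E[\zeta_qe^{-\Delta}\mid\G_p]\ge\E[\zeta_q(1-\Delta)\mid\G_p]=1 .
\end{equation}
As $e^{-y}>1-y$ for $y\ne0$, equality holds almost surely if and only if $\Delta=0$ almost surely.

\medskip\noindent
{\it The whole horizon.} Take any partition $t=t_0<\dots<t_\ell=T$ of mesh at most $\varepsilon/6$. Let $\xi_j$ be the variable $\zeta_qe^{-\Delta}$ for the interval $[t_{j-1},t_j]$, so that $Ze^{-D_T}=\xi_1\cdots\xi_\ell$. The variable $K\xi_1\cdots\xi_{j-1}$ is positive and $\G_{t_{j-1}}$-measurable. So \eqref{step} gives, with values in $(0,\infty]$,
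\[
\E K\le\E[K\xi_1]\le\dots\le\E[K\xi_1\cdots\xi_\ell]=\E[KZe^{-D_T}].
\]

If $\delta=0$, every step is an equality. Conversely, suppose that the two ends are equal. They are finite by Lemma \ref{claims}, so \eqref{step} is an equality on each interval, and $D_{t_j}=0$ almost surely for all $j$. Any given time can be included in the partition, and $D$ is continuous, so $D$ vanishes identically. Its quadratic variation $\int_t^T\delta^2du$ is therefore zero. \qed

\section{Proof of Theorem \ref{verif}}\label{appB}

Take expectations in \eqref{factor}. By Lemmas \ref{key} and \ref{claims}, $\E U(X_T^a)$ is at most the right side of \eqref{value} for every $a\in\mathscr U_{ad}$, with equality exactly when $a=a^*$ almost everywhere. The strategy $a^*$ is admissible by Lemma \ref{expmoment}. This proves \eqref{value}, optimality and uniqueness. Strict monotonicity and strict concavity in $x$ follow from $h(t)>0$ and $\psi_i(t)>0$. \qed

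\end{document}
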